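# A Quadratic Noise Threshold for Mean-Field Langevin Stochastic Descent-Ascent with Shared Minibatches

Claude

*Autonomous unpublished manuscript*

## Abstract

In Mean-Field Langevin Stochastic Descent-Ascent (MFL-SDA), all particles of a player use the same minibatch. This shared noise pulls them together, while the injected Langevin noise separates them. We ask how much injected noise keeps a mixed strategy mixed. We consider smooth confining bilinear games with additive Gaussian gradient noise, in the two-timescale limit where the minimizer's step size tends to zero. Let $\eta$ be the maximizer's step size and $\tau\le\eta$ the temperature. Comparing variances suggests a threshold at $\tau\asymp\eta$, but we find it at $\tau\asymp\eta^2$. If $\tau\ll\eta^2$, a maximizer with a scalar action collapses to a pure strategy in every such game. If $\tau\gg\eta^2$ and the maximizer's landscape stays near a Morse function, its strategy concentrates around a deterministic response, in any dimension. Finally, consider games with a strongly convex minimizer, a scalar maximizer, a Morse landscape at equilibrium and no pure equilibrium. For these, the long-run expected duality gap of the last iterate lies between $ce^{-C\tau/\eta^2}$ and $C(e^{-c\tau/\eta^2}+\eta\log\frac1\eta)$.

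## 1. Introduction

We consider the zero-sum game

$$\min_{\mu}\max_{\nu}\ G(\mu,\nu):=\iint G(\theta,\omega)\,\mu(d\theta)\,\nu(d\omega) \tag{1}$$

over probability measures. When $G$ is not concave in $\omega$, the maximizer may have to randomize. MFL-SDA represents each mixed strategy by a cloud of particles, which take stochastic gradient steps and receive independent Gaussian kicks.

Liu et al. (2025) gave a last-iterate analysis of this algorithm. In their model one random label determines the gradient estimate for the whole cloud, as a minibatch does for all neurons of a network. The strategies are therefore random measures. Their error bound is small when the step sizes are below a power of the log-Sobolev constant. For a landscape with several wells this constant is exponentially small in $1/\tau$, so the bound needs $\tau\gtrsim1/\log(1/\eta)$.

At the other extreme, without injected noise, particles driven by a common noise tend to merge. A merged cloud is a pure strategy, and the opponent can exploit it. This leads to our question:

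*How small can the temperature be, relative to the step size, before shared minibatches destroy the mixed strategy?*

In one step the gradient noise has variance $\eta^2\sigma^2$ and the injected noise has variance $2\eta\tau$. One might expect collapse once the first dominates, that is, for $\tau\ll\eta$. The following heuristic suggests otherwise. The weights of the wells change only through rare barrier crossings, of probability $p\approx e^{-c/\eta}$. Two particles whose noises have correlation $\varrho$ cross together with probability about $p^{2/(1+\varrho)}$. This is negligible against $p$ as soon as $1-\varrho\gg\eta$. Since $1-\varrho\asymp\tau/\eta$, the threshold should be $\tau\asymp\eta^2$. We prove this for the discrete-time algorithm.

### 1.1. Related Work

**Distributional Minimax Optimization.** Lu (2023) proved convergence of the two-timescale flow, and Kim et al. (2024) analyzed an averaged-gradient variant. The single-timescale flow is locally stable (Seo et al., 2026; Wang & Chizat, 2026) but can cycle (Mourrat & Pillaud-Vivien, 2026). The closest result to ours is Theorem 2 of Liu et al. (2025). It is nonasymptotic and covers more general objectives and oracles, but its bound is uninformative when $\tau$ is polynomial in $\eta$.

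**Shared Noise.** Synchronization at $\tau=0$ is classical (Martinelli & Scoppola, 1988; Crauel & Flandoli, 1998; Flandoli et al., 2017). Gess et al. (2024) model the common noise of mean-field SGD by stochastic flows. Results on the long-run law of a single stochastic gradient iterate (Azizian et al., 2024; Paulin & Whalley, 2026) average over the minibatches, so they cannot detect collapse. We know of no earlier result that locates the transition.

**Noise Sensitivity.** Our upper bound adapts the hypercontractive method of Talagrand (1994) and Benjamini et al. (1999), in the semigroup form of Cordero-Erausquin & Ledoux (2012) and Chatterjee (2014). Our collapse estimate starts from the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986).

### 1.2. Main Contributions

Theorem 1 gives both sides of the threshold for the maximizer, without any convexity of $G$. Collapse is proved for scalar actions, and its absence is proved in any dimension near a Morse landscape. No log-Sobolev constant enters the bounds.

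Theorem 2 treats strongly convex minimizers against scalar maximizers, with a Morse landscape and no pure equilibrium. The limiting duality gap vanishes as $\eta\to0$ if and only if $\tau/\eta^2\to\infty$. Thus the injected noise may carry a vanishing fraction of the total noise variance.

All results assume additive Gaussian gradient noise. They concern the long-run behavior for a sufficiently slow minimizer, and we do not bound the required timescale ratio or the number of iterations.

## 2. Preliminaries

### 2.1. Problem Setup

Let $\theta\in\mathbb R^{d_\Theta}$ and $\omega\in\mathbb R^d$. A measure in an argument of $G$ denotes integration, and $\nu(f)=\int f\,d\nu$. As in Lu (2023), the regularizer is the entropy, so confinement is part of the payoff.

**Algorithm 1** (MFL-SDA with shared minibatches). For $k=0,1,\dots$:

$$\begin{aligned}
\theta_{k+1}&=\theta_k-\eta_1\big(\nabla_\theta G(\theta_k,\nu_k)+\sigma z^1_k\big)+\sqrt{2\eta_1\tau}\,\xi^1_k,\\
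\omega_{k+1}&=\omega_k+\eta\big(\nabla_\omega G(\mu_{k+1},\omega_k)+\sigma z^2_k\big)+\sqrt{2\eta\tau}\,\xi^2_k .
\end{aligned}$$

All $z^i_k,\xi^i_k$ are independent standard Gaussians, and $\sigma>0$ is fixed. The labels $z^i_k$ are shared by the cloud. Accordingly, $\mu_k$ and $\nu_k$ are the laws of $\theta_k$ and $\omega_k$ conditional on the labels before time $k$. We measure accuracy by

$$\mathrm{Gap}(\mu,\nu)=\max_\omega G(\mu,\omega)-\min_\theta G(\theta,\nu).$$

We write $\overline{\lim}$ for $\limsup_{\eta_1\to0}\limsup_{k\to\infty}$, and $\underline{\lim}$ for the corresponding lower limit.

Throughout, $0<\tau\le\eta\le\eta_0$. The positive constants $\eta_0,c,C$ may depend on $\sigma$, the dimensions and the data in the assumptions, but never on $\eta,\eta_1,\tau$.

### 2.2. The Frozen Chain

Fix $M\ge1$. Let $\mathcal U$ be the convex set of $C^3$ functions $U$ whose derivatives of orders one to three are bounded by $M$, and which satisfy $\langle\nabla U(x),x\rangle\ge\|x\|/M$ for $\|x\|\ge M$. Against a fixed opponent, one particle follows

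$$X_{n+1}=S(X_n)+sZ_n,\qquad S=\mathrm{id}-\eta\nabla U,\qquad s^2=2\eta T,\qquad T=\tau+\eta\sigma^2/2,$$

where the $Z_n$ are standard Gaussians. Note that $s\asymp T\asymp\eta$. Let $P$ be the transition kernel, $\pi_U$ its invariant law, and $\mathcal K_U\propto e^{-U/T}$ the Gibbs law.

A second particle $Y$ with the same labels follows the same recursion, with noise whose correlation with $Z_n$ is

$$\varrho=1-\tau/T .$$

Let $\Pi_U$ be the invariant law of the pair. Under $\Pi_U$, the covariance of $\phi(X)$ and $\phi(Y)$ is the long-run variance of the cloud average of $\phi$.

A function is *Morse* if all its critical points are nondegenerate. We write $\mathcal N_r(U^*)$ for the set of $U\in\mathcal U$ whose gradient and Hessian are uniformly within $r$ of those of $U^*$.

### 2.3. Gaussian Inequalities

Let $Z,Z'$ be standard Gaussian vectors whose coordinate pairs are independent and jointly Gaussian with correlation $\varrho$. We use four standard facts for Lipschitz $f,h$ (see Pisier, 1986; Chatterjee, 2014; O'Donnell, 2014).

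- **(G1)** $\mathbb E[f(Z)f(Z')]\le\|f(Z)\|_{1+\varrho}^2$. This holds for all measurable $f\ge0$, and also when the coordinates have different correlations in $[0,\varrho]$.
- **(G2)** $\mathrm{Cov}(f(Z),h(Z'))=\int_0^\varrho\mathbb E\langle\nabla f(Z),\nabla h(Z^{(t)})\rangle\,dt$, where $Z^{(t)}$ has correlation $t$ with $Z$.
- **(G3)** $\mathbb E|f(Z)-f(Z')|\le2\sqrt{1-\varrho}\;\mathbb E\|\nabla f(Z)\|$.
- **(G4)** $\mathbb E[f(Z)f(Z')]$ is a power series in $\varrho$ with nonnegative coefficients summing to $\mathbb Ef(Z)^2$.

## 3. Main Results

### 3.1. Assumptions

**Assumption 1** (Regularity). $G(\theta,\omega)=\frac\lambda2\|\theta\|^2+g(\theta,\omega)$ with $\lambda>0$. The function $g$ is $C^3$, its derivatives of orders one to three are bounded by $M$, and $-g(\theta,\cdot)\in\mathcal U$ for every $\theta$. The laws $\mu_0,\nu_0$ have compact support.

The maximizer's potential is then $U_\mu=-g(\mu,\cdot)\in\mathcal U$. We write $\pi_\mu,\Pi_\mu,\mathcal K_\mu$ for the associated laws.

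**Assumption 2** (Convex minimizer, scalar maximizer). $d=1$ and $\nabla^2_\theta G\succeq m\,\mathrm{Id}$ for some $m>0$.

Let $\Phi(\mu)=\max_\omega G(\mu,\omega)$. Under Assumption 2, $\Phi$ is minimized by a unique point mass $\delta_{\theta^*}$, with value $\Phi^*$.

**Assumption 3** (Nondegenerate mixed equilibrium). $G(\theta^*,\cdot)$ is Morse, and $\nabla_\theta G(\theta^*,\omega)\neq0$ at each of its global maximizers.

The second condition says that the game has no pure equilibrium.

### 3.2. Analysis of the Fast Player

#### 3.2.1. Above the threshold

**Proposition 1.** *Let $U^*\in\mathcal U$ be Morse, in any dimension. There is $r>0$ such that, for all $U\in\mathcal N_r(U^*)$ and all 1-Lipschitz $\phi$,*

$$\mathrm{Cov}_{\Pi_U}\big(\phi(X),\phi(Y)\big)\le C\big(e^{-c\tau/\eta^2}+\eta\big).$$

Noise that arrives while a particle is inside a well is quickly forgotten. Noise that arrives elsewhere matters, but it acts on an event of probability $e^{-c/\eta}$. Hypercontractivity converts this rarity into decorrelation.

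#### 3.2.2. Below the threshold

**Proposition 2.** *Let $d=1$ and $U\in\mathcal U$.*

*(i) $\mathbb E_{\Pi_U}|X-Y|\le C\sqrt\tau/\eta$.*

*(ii) If $\phi$ is a bounded Lipschitz vector-valued function with $\pi_U(\|\phi\|^2)\ge v>0$, then*

$$\mathbb E_{\Pi_U}\langle\phi(X),\phi(Y)\rangle\ge\tfrac v2\,e^{-C\tau/\eta^2},$$

*where $C$ also depends on $v$ and the bounds on $\phi$.*

On the line, a particle responds positively to every past kick. Its total sensitivity is therefore controlled by the stationary variance, however long the mixing time is.

#### 3.2.3. A moving opponent

**Lemma 1.** *Let Assumption 1 hold, and fix $\eta,\tau$. Let $f(\mu,x,y)$ be continuous, using $W_2$ for $\mu$, with polynomial growth in $\mu(\|\cdot\|^2)$, $x$ and $y$. Then $\bar f(\mu)=\int f(\mu,\cdot,\cdot)\,d\Pi_\mu$ is continuous, and*

$$\overline{\lim}\ \Big|\mathbb E\!\iint f(\mu_k,x,y)\,\nu_k(dx)\nu_k(dy)-\mathbb E\bar f(\mu_k)\Big|=0,\qquad \overline{\lim}\ \mathbb E\big|\bar f(\mu_{k+1})-\bar f(\mu_k)\big|=0 .$$

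**Theorem 1.** *Let Assumption 1 hold.*

*(a) If $d=1$, then*

$$\overline{\lim}\ \mathbb E\iint|\omega-\omega'|\,\nu_k(d\omega)\nu_k(d\omega')\le C\sqrt\tau/\eta .$$

*(b) Let $d$ be arbitrary, and suppose that every $-g(\theta,\cdot)$ lies in a neighborhood $\mathcal N_r(U^*)$ given by Proposition 1. Then, for every 1-Lipschitz $\phi$,*

$$\overline{\lim}\ \mathbb E\big|\nu_k(\phi)-\pi_{\mu_k}(\phi)\big|^2\le C\big(e^{-c\tau/\eta^2}+\eta\big).$$

Here $\pi_\mu$ is the response that the cloud would reach if each particle had its own minibatches.

### 3.3. Convergence of MFL-SDA

To determine the gap, we must also identify the response $\pi_\mu$ and follow the minimizer.

**Lemma 2.** *If $d=1$ and $U\in\mathcal U$, then $W_1(\pi_U,\mathcal K_U)\le C\eta$.*

The minimizer thus faces an approximate Gibbs response at temperature $T$. Let $\mathcal H$ be the differential entropy, and define

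$$\Psi(\mu)=T\log\int e^{G(\mu,\omega)/T}d\omega,\qquad \mathcal F(\mu)=\Psi(\mu)-\tau\mathcal H(\mu).$$

The convex functional $\Psi$ has first variation $G(\cdot,\mathcal K_\mu)$. By the usual direct method and first-order condition (Chizat, 2022), $\mathcal F$ has a unique minimizer $\mu_*$. It satisfies $\mu_*\propto e^{-G(\cdot,\nu_*)/\tau}$ with $\nu_*=\mathcal K_{\mu_*}$.

**Proposition 3.** *Under Assumptions 1 and 2, $\overline{\lim}\ \mathbb E\mathcal F(\mu_k)-\mathcal F(\mu_*)\le C\eta^2$.*

Define $\mathcal L_1(\mu)=\Phi(\mu)-\Phi^*$ and $\mathcal L_2(\mu,\nu)=\Phi(\mu)-G(\mu,\nu)$. These are the unregularized versions of the two Lyapunov terms of Liu et al. (2025).

**Theorem 2.** *Under Assumptions 1–3, for all $0<\tau\le\eta\le\eta_0$,*

$$c\,e^{-C\tau/\eta^2}\le\underline{\lim}\ \mathbb E\,\mathrm{Gap}(\mu_k,\nu_k)\le\overline{\lim}\ \mathbb E\,\mathrm{Gap}(\mu_k,\nu_k)\le C\Big(e^{-c\tau/\eta^2}+\eta\log\tfrac1\eta\Big).$$

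*Moreover, $\overline{\lim}\ \mathbb E[\mathcal L_1(\mu_k)+\mathcal L_2(\mu_k,\nu_k)]\le C\eta\log\frac1\eta$.*

In particular, choosing $\tau$ to be a large constant times $\eta^2\log\frac1\eta$ gives a limiting gap of $O(\eta\log\frac1\eta)$.

*Remark 1.* The bound on $\mathcal L_1+\mathcal L_2$ holds on both sides of the threshold. A collapsed cloud is still a near-best response to $\mu_k$, so this Lyapunov function can be small while $\nu_k$ is exploitable by a constant amount.

## 4. Applications

### 4.1. Nonconvex-Nonconcave Games

The collapse result gives an obstruction that needs no convexity. Let

$$\delta_0=\inf_\mu\Phi(\mu)-\max_\omega\min_\theta G(\theta,\omega)$$

be the maximizer's loss from using only pure strategies.

**Proposition 4.** *Under Assumption 1 with $d=1$, $\underline{\lim}\ \mathbb E\,\mathrm{Gap}(\mu_k,\nu_k)\ge\delta_0-C\sqrt\tau/\eta$.*

### 4.2. Robust Estimation

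**Example 1** (Adversarial location shift). A learner estimates a location with a smooth robust loss, while an adversary pays to shift it:

$$G(\theta,\omega)=\tfrac\lambda2\theta^2+\log\cosh(\theta-\tanh\omega)-\tfrac14\log\cosh\omega. \tag{2}$$

**Proposition 5.** *For every $\lambda>0$ and compactly supported initial laws, the game (2) satisfies Assumptions 1–3.*

The optimal adversary shifts left or right with equal probability. By Theorem 2, as $\eta\to0$ the last iterate recovers this strategy, in the sense of a vanishing expected gap, exactly when $\tau/\eta^2\to\infty$.

## 5. Conclusion

In the games of Theorem 2, a temperature well above $\eta^2$ is necessary and sufficient to preserve the mixed strategy. Minibatch noise can drive the exploration, and the injected noise only has to make barrier crossings independent.

Several extensions remain open. We prove collapse and the duality-gap bounds only for a scalar maximizer. State-dependent or non-Gaussian gradient noise needs further arguments. So do comparable timescales, where the opponent reacts to a collapse while it is happening.

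## Impact Statement

This work is theoretical, and we foresee no direct societal risk from it.

## A. Preliminary Results

We write $\pi=\pi_U$ and $\langle x\rangle=(1+\|x\|^2)^{1/2}$, and we decrease $\eta_0$ whenever needed.

### A.1. Ergodicity

**Lemma 3.** *There is $a>0$ such that $\Lambda(x)=e^{a\langle x\rangle/\eta}$ satisfies, for all $U\in\mathcal U$ and $t\ge0$,*

$$P\Lambda\le(1-c)\Lambda+Ce^{a(M+1)/\eta},\qquad \pi(\|x\|\ge M+1+t)\le Ce^{-at/\eta}.$$

*Fix $\eta,\tau$ and any noise correlation in $[0,1)$. The pair then has a unique invariant law $\Pi$, and there are $C'<\infty$ and $\gamma<1$, independent of $U$, such that*

$$|\mathbb E_{x,y}f(X_n,Y_n)-\Pi(f)|\le C'\gamma^n(\Lambda(x)+\Lambda(y))$$

*whenever $|f(x',y')|\le\Lambda(x')+\Lambda(y')$.*

*Proof.* The function $\langle\cdot\rangle$ is 1-Lipschitz, and its Hessian is at most $\mathrm{Id}$. Taylor's formula and Gaussian concentration give

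$$P\Lambda(x)\le\Lambda(x)\exp\Big(-a\frac{\langle\nabla U(x),x\rangle}{\langle x\rangle}+Ca\eta+Ca^2\Big).$$

For small $a$ and $\|x\|\ge M$, the exponent is at most $-a/(2M)$. It is bounded elsewhere. This proves the drift inequality.

On every compact set, the transition density of the pair is bounded below uniformly in $U$. Harris' theorem, whose constants depend only on the drift and minorization bounds (Hairer & Mattingly, 2011), gives the invariant law and the convergence. Finally, $\pi(\Lambda)\le Ce^{a(M+1)/\eta}$ gives the tail bound. □

### A.2. Technical Lemmas

**Lemma 4.** *Let $U^*\in\mathcal U$ be Morse, with local minima $x_i$. There are $b,m_0,r>0$ such that the following hold for $U\in\mathcal N_r(U^*)$, with $\mathcal G_j=\bigcup_iB(x_i,jb)$.*

*(i) $\nabla^2U\succeq m_0\,\mathrm{Id}$ on $\mathcal G_3$.*

*(ii) For $j=1,2$, the chain started in $\mathcal G_j$ leaves $\mathcal G_{j+1}$ within $n$ steps with probability at most $(n+1)e^{-c/\eta}$.*

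*(iii) $\pi(\mathcal G_2^c)\le e^{-c/\eta}$.*

*Proof.* The critical points are isolated and lie in $B(0,M)$, so there are finitely many. Choose $b$, $m_0$ and $r\le m_0b/4$ so that (i) holds.

(ii) On $B(x_i,3b)$ we have $\|S(x)-x_i\|\le(1-m_0\eta)\|x-x_i\|+\eta r$. Put $H(x)=e^{\beta\|x-x_i\|^2}$ with $\beta=a'/\eta$. Then

$$PH(x)=(1-2\beta s^2)^{-d/2}\exp\frac{\beta\|S(x)-x_i\|^2}{1-2\beta s^2},\qquad \beta s^2\le Ca'\eta .$$

For a small constant $a'$, this gives $PH\le H$ when $b/2\le\|x-x_i\|\le3b$, and $PH\le e^{\beta b^2}$ when $\|x-x_i\|\le b/2$. Optional stopping bounds the exit probability by $(n+1)e^{-c_1/\eta}$, where $c_1=3a'b^2$.

(iii) Let $\delta=\min(a,c_1)/4$ and $\mathcal B=\bar B(0,M+2)$. We claim that, for some constant $t_0$ and $n_0=\lceil t_0/\eta\rceil$,

$$\inf_{x\in\mathcal B}\mathbb P_x(X_{n_0}\in\mathcal G_1)\ge e^{-\delta/\eta}. \tag{3}$$

Let $\varphi_t$ be the gradient flow of $U^*$. By the stable manifold theorem, the points that flow to a local minimum are dense. Choose finitely many of them forming a $\delta'$-net of $\mathcal B$. Then choose $t_0\ge1$ after which all their trajectories remain in $\mathcal G_{1/2}$.

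Given $x\in\mathcal B$, take the nearest net point $y$, and set $\chi(t)=\varphi_t(y)+(1-t)_+(x-y)$. The control $h=\dot\chi+\nabla U^*(\chi)$ is supported in $[0,1]$ and bounded by $(1+M)\delta'$. Shift each $Z_n$ by $s^{-1}\int_{n\eta}^{(n+1)\eta}h\,dt$. The squared shifts sum to at most $C\delta'^2/\eta$.

Under the shifted law, Grönwall's inequality gives $\mathbb E\|X_{n_0}-\chi(n_0\eta)\|\le C_{t_0}(\sqrt\eta+r)$. After decreasing $r$, the event in (3) therefore has shifted probability at least $1/2$. By Cauchy–Schwarz, its original probability is at least $\frac14e^{-C\delta'^2/\eta}$. Taking $\delta'$ small proves (3).

Now run the stationary chain for $N=\lceil e^{2\delta/\eta}\rceil$ blocks of $n_0$ steps. To end outside $\mathcal G_2$, it must start some block outside $\mathcal B$, or miss $\mathcal G_1$ in every block, or leave $\mathcal G_2$ after visiting $\mathcal G_1$. Hence

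$$\pi(\mathcal G_2^c)\le CNe^{-a/\eta}+(1-e^{-\delta/\eta})^N+(Nn_0+1)e^{-c_1/\eta}\le e^{-c/\eta}.\qquad\square$$

The next lemma is a discrete form of the fluctuation–response relation.

**Lemma 5.** *Let $d=1$, $U\in\mathcal U$ and $u_j(x)=\mathbb E_xX_j$. Then $u_j'\ge0$ and $\sum_{j\ge0}\pi(u_j')\le C/s^2$.*

*Proof.* Since $S$ is increasing, so is $u_j$. In the stationary chain,

$$\mathrm{Cov}(X_0,X_j)-\mathrm{Cov}(X_0,X_{j+1})=\mathbb E\big[X_0(u_j(X_0)-u_j(X_1))\big]=\int u_j'(w)\,\mathbb E\big[X_0(1_{X_0>w}-1_{X_1>w})\big]\,dw .$$

The two indicators have the same mean, so the factor $X_0$ may be replaced by $X_0-w$. The inner expectation becomes

$$\mathbb E\big[|X_0-w|\,;\ X_0\text{ and }X_1\text{ lie on opposite sides of }w\big].$$

From $X_0=w\pm t$ with $0<t\le s$, the crossing probability is at least $\mathbb P(sZ>s+\eta M)\ge c$. Also, $\pi$ is a mixture of Gaussian densities of variance $s^2$, so

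$$\pi(w+t)+\pi(w-t)\ge2e^{-t^2/(2s^2)}\pi(w).$$

The inner expectation is thus at least $cs^2\pi(w)$. Summing over $j$ gives $cs^2\sum_j\pi(u_j')\le2\,\mathrm{Var}_\pi(X_0)\le C$. □

## B. Proofs for Section 3

*Proof of Proposition 1.* Assume $\pi(\phi)=0$, and put $u_n=P^n\phi$ and $a_n=\|\nabla u_n\|^2$. By Lemma 3, $u_n\to0$ in $L^1(\pi)$. The sequence is bounded in $L^4(\pi)$, so it also tends to zero in $L^2(\pi)$.

**Step 1: hypercontractivity.** For the stationary pair, telescoping gives

$$\mathrm{Cov}(\phi(X),\phi(Y))=\sum_{n\ge0}\mathbb E\,\mathrm{Cov}\big(u_n(X_1),u_n(Y_1)\mid X_0,Y_0\big).$$

By (G2), the $n$th term equals $s^2\int_0^\varrho\mathbb E\langle\nabla u_n(X_1),\nabla u_n(Y_1^{(t)})\rangle dt$, where the last step uses correlation $t$.

Suppose the pair is instead started from $(0,0)$ at time $-j$. Then $X_1$ and $Y_1^{(t)}$ are the same function of two Gaussian vectors, so (G1) applies to $\|\nabla u_n\|$. Since $\nabla u_n$ is bounded, we may let $j\to\infty$. The $n$th term is therefore at most $s^2\|\nabla u_n\|^2_{L^{1+\varrho}(\pi)}$.

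Split this norm over $\mathcal G_2$ and its complement. Hölder's inequality gives

$$\mathrm{Cov}(\phi(X),\phi(Y))\le2s^2\sum_n\int_{\mathcal G_2}a_n\,d\pi+2\,\pi(\mathcal G_2^c)^{\frac{1-\varrho}{1+\varrho}}\;s^2\sum_n\pi(a_n). \tag{4}$$

**Step 2: the total gradient energy.** Gaussian integration by parts gives

$$\nabla u_{n+1}(x)=s^{-1}\nabla S(x)\,\mathbb E[Z\,u_n(S(x)+sZ)].$$

By Bessel's inequality, $s^2a_{n+1}\le2\big(P(u_n^2)-u_{n+1}^2\big)$. Integrating and summing yields

$$s^2\sum_n\pi(a_n)\le s^2+2\pi(\phi^2)\le C. \tag{5}$$

By Lemma 4(iii) and $1-\varrho=\tau/T$, the second term of (4) is at most $Ce^{-c\tau/\eta^2}$.

**Step 3: the wells.** Let $J_j=\partial X_j/\partial X_0$. For $j\le n$ we have $\nabla u_n(x)=\mathbb E_x[J_j^\top\nabla u_{n-j}(X_j)]$, and hence

$$a_n(x)\le\mathbb E_x\|J_j\|^2\cdot P^ja_{n-j}(x).$$

Put $j_0=\lceil\log(1/\eta)/(m_0\eta)\rceil$. For $x\in\mathcal G_2$ and $j\le j_0$, parts (i) and (ii) of Lemma 4 give

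$$\mathbb E_x\|J_j\|^2\le e^{-2m_0\eta j}+(j+1)e^{2M\eta j-c/\eta}\le e^{-2m_0\eta j}+\eta^2 .$$

For $n<j_0$, take $j=n$ and use $a_0\le1$. For $n\ge j_0$, take $j=j_0$ and use the invariance of $\pi$. We obtain

$$\sum_n\int_{\mathcal G_2}a_n\,d\pi\le C/\eta+2\eta^2\sum_n\pi(a_n).$$

By (5), the first term of (4) is at most $C\eta$. □

*Proof of Proposition 2.* We keep $s$ fixed and allow an arbitrary correlation $\varrho'\in[0,1)$.

(i) Start from $X_0=Y_0\sim\pi$, and take $n\ge2/\eta$. For $0\le k<n$,

$$\partial X_n/\partial Z_k=sD_k,\qquad D_k=\prod_{i=k+1}^{n-1}S'(X_i)>0 .$$

Consecutive $D_k$ differ by a factor of at most $(1-\eta M)^{-1}$. Each is therefore comparable to at least $1/\eta$ terms of the sequence, which gives $\max_kD_k\le C\eta\sum_kD_k$. Consequently,

$$\Big(\sum_kD_k^2\Big)^{1/2}\le C\sqrt\eta\,\sum_kD_k .$$

In the notation of Lemma 5, $\mathbb ED_k=\pi(u'_{n-1-k})$. Hence $\mathbb E\|\nabla_ZX_n\|\le C\sqrt\eta/s\le C/\sqrt\eta$. Apply (G3) conditionally on $X_0$, and let $n\to\infty$. The stationary pair satisfies

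$$\mathbb E|X-Y|\le C\sqrt{(1-\varrho')/\eta}. \tag{6}$$

Taking $\varrho'=\varrho$ proves (i).

(ii) Let $\Gamma(\varrho')$ be the stationary value of $\mathbb E\langle\phi(X),\phi(Y)\rangle/\pi(\|\phi\|^2)$. Starting the pair at $(0,0)$ and using (G4), we see that $\Gamma$ is a limit of probability generating functions. It is therefore nonnegative and nondecreasing. By Jensen's inequality, $\Gamma(t^\ell)\ge\Gamma(t)^\ell$ for $\ell\ge1$.

By (6),

$$1-\Gamma(\varrho')=\frac{\mathbb E\|\phi(X)-\phi(Y)\|^2}{2\pi(\|\phi\|^2)}\le C\sqrt{(1-\varrho')/\eta}.$$

So $\Gamma(\varrho_0)\ge1/2$ for $\varrho_0=1-c_0\eta$, where $c_0$ is a small constant. Write $\varrho=\varrho_0^\ell$. Since $1/\varrho=1+2\tau/(\eta\sigma^2)$, we have $\ell\le C\tau/\eta^2$. Thus $\Gamma(\varrho)\ge2^{-\max(1,\ell)}$, which proves (ii). □

*Proof of Lemma 1.* The iterate $\theta_k$ differs from a stable Gaussian autoregression by a bounded amount. All its moments are therefore bounded, uniformly in $k$ and small $\eta_1$, and $\mathbb EW_2(\mu_k,\mu_{k+1})\le C\sqrt{\eta_1}$. The drift inequality of Lemma 3 applies at every step, so $\mathbb E\Lambda(\omega_k)$ is also uniformly bounded.

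Sets of measures with a common bound on the fourth moment are compact in $W_2$. By tightness and uniform integrability, it suffices to treat bounded Lipschitz $f$.

Let $F_n(\mu,x,y)=\mathbb E_{x,y}f(\mu,X_n,Y_n)$ for the pair with potential $U_\mu$. We have $\|\nabla U_\mu-\nabla U_{\mu'}\|_\infty\le MW_2(\mu,\mu')$. Coupling with the same noise therefore shows that $F_n$ is Lipschitz in $\mu$. By Lemma 3, $F_n(\mu,0,0)\to\bar f(\mu)$ uniformly in $\mu$. Hence $\bar f$ is uniformly continuous, which also proves the last assertion.

Let $\omega'_k$ be a second particle, conditionally independent of $\omega_k$ given the labels. Freeze the opponent at time $k-n$. The same coupling, followed by Lemma 3, gives

$$\mathbb Ef(\mu_k,\omega_k,\omega'_k)=\mathbb EF_n(\mu_{k-n},\omega_{k-n},\omega'_{k-n})+O_n(\sqrt{\eta_1})=\mathbb E\bar f(\mu_{k-n})+O(\gamma^n)+O_n(\sqrt{\eta_1}).$$

These constants may depend on $\eta$ and $\tau$. Use uniform continuity to replace $\mu_{k-n}$ by $\mu_k$. Then let $k\to\infty$, $\eta_1\to0$ and $n\to\infty$, in this order. □

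*Proof of Theorem 1.* For (a), apply Lemma 1 to $f=|x-y|$ and use Proposition 2(i). For (b), convexity of $\mathcal N_r(U^*)$ shows that it contains every $U_\mu$. Apply Lemma 1 to $f=(\phi(x)-\pi_\mu(\phi))(\phi(y)-\pi_\mu(\phi))$ and use Proposition 1. □

*Proof of Lemma 2.* The density $\mathcal K=\mathcal K_U$ is at most $M/(2T)$ and decays at rate at least $1/(MT)$ outside $[-M,M]$. Thus $\mathcal K(e^{2|x|})\le C$. For $|\kappa|\le1$, define

$$q_\kappa(x)\propto\exp\Big(-\frac{U(x)}T+\frac{\eta U'(x)^2}{4T}+\kappa x\Big).$$

These laws have uniformly bounded variances. The weight $e^{\eta U'^2/(4T)}$ lies between $1$ and $1+CU'^2$. Integration by parts therefore gives

$$W_1(q_0,\mathcal K)\le C\,\mathcal K\big(U'^2\langle x\rangle\big)=CT\,\mathcal K\big((U'\langle x\rangle)'\big)\le C\eta .$$

It remains to compare $\pi$ with $q_0$. Expanding the Gaussian kernel gives $q_\kappa(x)P(x,y)\propto e^{Q+(R-\kappa(y-x))/2}$, where

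$$\begin{aligned}
Q(x,y)&=-\frac{U(x)+U(y)}{2T}+\frac{(y-x)(U'(y)-U'(x))}{4T}-\frac{(y-x)^2}{2s^2}+\frac{\kappa(x+y)}2,\\
R(x,y)&=\frac1T\Big[U(y)-U(x)-\frac{y-x}2\big(U'(x)+U'(y)\big)\Big].
\end{aligned}$$

Here $Q$ is symmetric and $R$ is antisymmetric. The net mass that one step moves rightward across a point $w$ is therefore a positive multiple of

$$\iint_{x<w<y}e^{Q(x,y)-Q(w,w)}\sinh\frac{R(x,y)-\kappa(y-x)}2\,dx\,dy. \tag{7}$$

Put $y-x=\eta t$. The pairs with this separation have measure $\eta^2t\,dt$. The derivative bounds and the trapezoidal error formula give

$$\Big|Q(x,y)-Q(w,w)+\frac{\eta^2t^2}{2s^2}\Big|\le Ct,\qquad |R|\le C\min(t,\eta^2t^3).$$

For $B\ge0$ we have $\sinh(A-B)\le\sinh|A|-B$. So, for $\kappa\ge0$, the integral (7) is at most

$$C\eta^4\int_0^\infty t^4e^{Ct-ct^2}dt-\frac{\kappa\eta^3}2\int_0^\infty t^2e^{-Ct-Ct^2}dt .$$

This is negative for $\kappa=C_1\eta$, with $C_1$ a large constant. Hence $q_\kappa P\preceq q_\kappa$ in stochastic order. Since $P$ preserves this order, iteration gives $\pi\preceq q_\kappa$. Symmetrically, $q_{-\kappa}\preceq\pi$.

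The law $q_0$ also lies between $q_{-\kappa}$ and $q_\kappa$. Therefore $W_1(\pi,q_0)$ is at most the difference of their means, which equals $\int_{-\kappa}^\kappa\mathrm{Var}(q_t)\,dt\le C\eta$. □

*Proof of Proposition 3.* We split the entropy change into a transport step and a heat step, as Liu et al. (2025) do. Write $G_\nu=G(\cdot,\nu)$, and let $I$ be the Fisher information. In this proof, $O(\cdot)$ terms may depend on $\eta$ and $\tau$.

Let $k\ge1$. The change of variables formula, de Bruijn's identity and the decrease of $I$ along the heat flow give

$$\mathcal H(\mu_{k+1})-\mathcal H(\mu_k)\ge-\eta_1\mu_k(\Delta G_{\nu_k})+\eta_1\tau I(\mu_{k+1})-O(\eta_1^2).$$

Next, Hoeffding's lemma gives

$$\Psi(\mu_{k+1})-\Psi(\mu_k)\le\int G_{\mathcal K_{\mu_k}}d(\mu_{k+1}-\mu_k)+\frac1{8T}\Big(\operatorname*{osc}_\omega\big[g(\mu_{k+1},\omega)-g(\mu_k,\omega)\big]\Big)^2 .$$

The injected noise has mean zero, so Taylor's formula bounds the expectation of the last term by $O(\eta_1^2)$. Define

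$$A(\mu,\nu)=\int\big(-\langle\nabla G_{\mathcal K_\mu},\nabla G_\nu\rangle+\tau\Delta G_{\mathcal K_\mu}+\tau\Delta G_\nu\big)d\mu,\qquad e_k=\mathbb E\mathcal F(\mu_k)-\mathcal F(\mu_*).$$

Expanding the remaining integral to second order yields

$$e_{k+1}-e_k\le\eta_1\,\mathbb E\big[A(\mu_k,\nu_k)-\tau^2I(\mu_{k+1})\big]+O(\eta_1^{3/2}).$$

The functional $A$ is affine in $\nu$. By Lemma 1, we may replace $\mathbb EA(\mu_k,\nu_k)$ by $\mathbb EA(\mu_{k+1},\pi_{\mu_{k+1}})$, with an error $\zeta_k$ satisfying $\overline{\lim}\,|\zeta_k|=0$.

Let $\mu=\mu_{k+1}$ and $\hat\mu\propto e^{-G_{\mathcal K_\mu}/\tau}$. Integration by parts and Young's inequality give

$$\begin{aligned}
A(\mu,\pi_\mu)-\tau^2I(\mu)&=-\int\big\langle\nabla G_{\pi_\mu}+\tau\nabla\log\mu,\ \nabla G_{\mathcal K_\mu}+\tau\nabla\log\mu\big\rangle d\mu\\
&\le-\tfrac{\tau^2}2I(\mu|\hat\mu)+\tfrac{M^2}2W_1^2(\pi_\mu,\mathcal K_\mu).
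\end{aligned}$$

The Bakry–Émery inequality and the convexity of $\Psi$ imply

$$\tfrac{\tau^2}2I(\mu|\hat\mu)\ge m\tau\,\mathsf{KL}(\mu|\hat\mu)\ge m\big(\mathcal F(\mu)-\mathcal F(\mu_*)\big).$$

With Lemma 2, we obtain

$$(1+m\eta_1)e_{k+1}\le e_k+\eta_1\big(C\eta^2+|\zeta_k|+O(\sqrt{\eta_1})\big).$$

Since $\mu_1$ is a Gaussian convolution, $e_1$ is finite. Iterating proves the claim. □

*Proof of Theorem 2.* Put $\epsilon=\eta\log\frac1\eta$, $\phi=\nabla_\theta G(\theta^*,\cdot)$ and $D(\mu)=W_2^2(\mu,\delta_{\theta^*})$. The function $\phi$ is bounded and Lipschitz.

**Step 1: the gap.** We have

$$c\big(D(\mu)+\|\nu(\phi)\|^2\big)\le\mathrm{Gap}(\mu,\nu)\le\mathcal L_2(\mu,\nu)+C\big(D(\mu)+\|\nu(\phi)\|^2\big). \tag{8}$$

For the lower bound, write the gap as the sum of three nonnegative terms:

$$\mathcal L_1(\mu)+\big[\Phi^*-G(\theta^*,\nu)\big]+\big[G(\theta^*,\nu)-\min_\theta G(\theta,\nu)\big].$$

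The first is at least $\frac m2D(\mu)$ by strong convexity, and the third is at least $c\|\nu(\phi)\|^2$ by smoothness. For the upper bound, use

$$G(\mu,\nu)-\min_\theta G(\theta,\nu)\le\frac1{2m}\mu\big(\|\nabla G_\nu\|^2\big). \tag{9}$$

**Step 2: the mean response.** For $U=U_\mu$,

$$\mathcal L_2(\mu,\mathcal K_\mu)=T\mathcal H(\mathcal K_\mu)-T\log\int e^{-(U-\min U)/T}\,d\omega\le CT+T\log\frac M{2T}.$$

By Lemma 2, both $\mathcal L_2(\mu,\mathcal K_\mu)$ and $\mathcal L_2(\mu,\pi_\mu)$ are at most $C\epsilon$. Lemma 1 now gives $\overline{\lim}\ \mathbb E\mathcal L_2(\mu_k,\nu_k)\le C\epsilon$.

Integration by parts gives $\mu_*(\|\nabla G_{\nu_*}\|^2)=\tau\mu_*(\Delta G_{\nu_*})\le C\tau$. By (9), $\mathrm{Gap}(\mu_*,\nu_*)\le C\epsilon$, and (8) then gives $D(\mu_*)+\|\nu_*(\phi)\|^2\le C\epsilon$.

The Gibbs formulas for $\mu_*$ and $\nu_*$ give the identity

$$\mathcal F(\mu)-\mathcal F(\mu_*)=T\,\mathsf{KL}(\nu_*|\mathcal K_\mu)+\tau\,\mathsf{KL}(\mu|\mu_*).$$

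Apply Pinsker's inequality to the first term, and Talagrand's inequality $\frac m2W_2^2(\mu,\mu_*)\le\tau\,\mathsf{KL}(\mu|\mu_*)$ to the second. Proposition 3 and Lemma 2 yield

$$\overline{\lim}\ \mathbb E\big[D(\mu_k)+\|\pi_{\mu_k}(\phi)\|^2\big]\le C\epsilon. \tag{10}$$

Since $\mathcal L_1(\mu)\le\mathrm{Gap}(\mu,\pi_\mu)$, inequalities (8) and (10) also prove the bound on $\mathcal L_1$.

**Step 3: the upper bound.** By Lemma 1, the quantity $\mathbb E\|\nu_k(\phi)\|^2$ has the same iterated upper and lower limits as $\mathbb E\Sigma(\mu_k)$, where

$$\Sigma(\mu)=\mathbb E_{\Pi_\mu}\langle\phi(X),\phi(Y)\rangle=\|\pi_\mu(\phi)\|^2+\sum_i\mathrm{Cov}_{\Pi_\mu}(\phi_i(X),\phi_i(Y)).$$

Let $U^*=-g(\theta^*,\cdot)$. If $M\sqrt{D(\mu)}\le r$, then $U_\mu\in\mathcal N_r(U^*)$ and Proposition 1 applies. By (10), this condition fails with limiting probability at most $C\epsilon$. Since $\Sigma$ is bounded,

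$$\overline{\lim}\ \mathbb E\|\nu_k(\phi)\|^2\le C\big(e^{-c\tau/\eta^2}+\epsilon\big).$$

Substituting in (8) proves the upper bound.

**Step 4: the lower bound.** By Assumption 3 and confinement,

$$2v:=\min_\omega\big[\|\phi(\omega)\|^2+\mathcal L_2(\delta_{\theta^*},\delta_\omega)\big]>0 .$$

The quadratic part of $G$ cancels in $\mathcal L_2$, so $\mathcal L_2$ is $2M$-Lipschitz in $\mu$ for $W_1$. Step 2 gives

$$\pi_\mu(\|\phi\|^2)\ge2v-C\epsilon-2M\sqrt{D(\mu)}.$$

By (10), the right side is at least $v$ at $\mu=\mu_k$, with limiting probability at least $1/2$. On this event, Proposition 2(ii) gives $\Sigma(\mu_k)\ge\frac v2e^{-C\tau/\eta^2}$. Elsewhere $\Sigma(\mu_k)\ge0$, by (G4). The lower bound in (8) completes the proof. □

## C. Proofs for Section 4

*Proof of Proposition 4.* Since $G$ is $M$-Lipschitz in $\omega$, every $\omega'$ satisfies

$$\min_\theta G(\theta,\nu)\le\max_\omega\min_\theta G(\theta,\omega)+M\int|\omega-\omega'|\,\nu(d\omega).$$

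Average over $\omega'\sim\nu$, and apply Theorem 1(a). □

*Proof of Proposition 5.* The derivatives of $g$ are bounded, and $\partial_\omega g\to\mp\frac14$ as $\omega\to\pm\infty$, uniformly in $\theta$. This gives Assumption 1. Assumption 2 holds with $m=\lambda$.

The symmetry $G(-\theta,-\omega)=G(\theta,\omega)$ forces $\theta^*=0$. With $t=\tanh\omega$,

$$\partial_\omega G(0,\omega)=t\Big[\frac{\tanh t}{t}(1-t^2)-\frac14\Big].$$

The bracket is even in $t$. On $(0,1)$ it has negative derivative and decreases from $3/4$ to $-1/4$. So $G(0,\cdot)$ has a nondegenerate local minimum at $0$, two nondegenerate global maxima $\pm\omega_0$, and no other critical points. At the maxima, $\partial_\theta G=\mp\tanh(\tanh\omega_0)\ne0$. This verifies Assumption 3. □
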